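# On Tempered Overfitting and Minimum-Norm ReLU Networks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer ReLU networks that fit noisy regression labels exactly with the smallest possible weights, and ask how much the noise hurts when the input dimension is fixed and the sample grows. For inputs uniform on the sphere $\mathbb S^d$, $d\ge 7$, and Gaussian noise, we prove that the error of this nonlinear estimator agrees asymptotically with that of a linear one: kernel interpolation of the noise with the ReLU random-feature kernel. This holds uniformly over all interpolating networks whose norm is $1+o(1)$ times the minimum. It follows that overfitting is tempered in each such dimension, and that the limiting clipped excess risk is $(3+o(1))\sigma^2/d$ as $d$ grows. We also determine the minimum norm up to a factor $1+o(1)$.

## 1 Introduction

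A neural network trained to zero error on noisy labels usually predicts well, but not optimally. Mallinar et al. (2022) called this *tempered* overfitting, and observed it even for inputs uniform on a sphere in $\mathbb R^{10}$. Kornowski et al. (2023) found experimentally that the damage fades as the input dimension grows, so that tempered overfitting turns gradually into benign overfitting.

For networks of minimum norm, existing theory describes the two ends of this transition. With univariate inputs, overfitting is tempered in classification (Kornowski et al., 2023), and tempered or catastrophic in regression, depending on the loss (Joshi et al., 2024). When the dimension exceeds the sample size, the inputs are nearly orthogonal and overfitting can be benign (Frei et al., 2023; Kornowski et al., 2023). Neither analysis applies to a large sample in dimension ten or a hundred.

The difficulty is that the weight norm acts on functions as an $\ell_1$ norm over a continuum of neurons. Its minimizer has no closed form. The sharp analyses of $\ell_1$ interpolation (Koehler et al., 2021; Wang et al., 2022) assume Gaussian features. Generic norm-based bounds lose constant factors, so they cannot detect an excess risk that is a small fraction of the noise level.

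We resolve the regression version of this question on the sphere. Although all of its hidden weights are optimized, the minimum-norm network responds to noise asymptotically just as an infinitely wide network with a frozen random first layer does (Theorem 4.1). Its clipped excess risk therefore stays bounded away from zero, and equals $(3+o(1))\sigma^2/d$ for large $d$ (Corollary 4.2). The equivalence is false on the line, where the two norms favor linear and cubic splines respectively (Savarese et al., 2019; Williams et al., 2019).

The reason is a surplus of neurons. The sample resolves the sphere to scale $1/k$, where $k=n^{1/d}$. A neuron has a direction and a bias, so at this scale there are about $k^{d+1}=nk$ distinguishable neurons for $n$ constraints. We show that this surplus makes the network norm, on noise, a multiple of a Hilbert norm. We then turn this statement about norms into one about predictions, by finding a subset of the training points that behaves like a validation set.

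## 2 Problem setting

We observe $n$ independent examples from the following model.

> **Setting A.** The dimension $d\ge7$ is fixed. The input $x$ has the uniform law $\nu$ on $\mathbb S^d\subset\mathbb R^{d+1}$. The label is $y=f^*(x)+\xi$, where $f^*$ is Lipschitz and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$.

We write $X$ for the training inputs, and reuse $y,\xi\in\mathbb R^n$ for the label and noise vectors. A *network* is a finite sum $f(x)=\sum_j a_j(w_j\cdot x+b_j)_+$. Its norm $\|f\|$ is the infimum of $\sum_j|a_j|(|w_j|^2+b_j^2)^{1/2}$ over its representations. Minimizing this is equivalent to minimizing the sum of squared parameters (Neyshabur et al., 2015). Let
$$\hat f\in\arg\min\{\|f\|: f(x_i)=y_i\text{ for all }i\}.$$
By Carathéodory's theorem, any mixture of neurons agrees on the sample with a network of width $n+1$ and no larger total weight, and the minimum is attained. We measure error by the clipped excess risk
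$$\mathcal E_L(f)=\int\min\{(f-f^*)^2,\,L\sigma^2\}\,d\nu,\qquad L>0 .$$

For $v=(\theta,t)\in\mathbb S^d\times[-1,1]$, put $\psi_v(x)=(\theta\cdot x-t)_+$. The random-feature kernel is
$$K(x,x')=\int_{-1}^1\!\int\psi_{\theta,t}(x)\,\psi_{\theta,t}(x')\,d\nu(\theta)\,dt .$$
Let $\mathcal H$ be its reproducing kernel Hilbert space, and let $\hat g$ be the function of least $\mathcal H$-norm with $\hat g(x_i)=\xi_i$ for all $i$.

**Proposition 2.1.** *In Setting A, fix $L>0$ and let $e_n=\mathbb E\int\min\{\hat g^2,L\sigma^2\}\,d\nu$.*

*(i) $\liminf_n e_n>0$ and $\limsup_n\mathbb E\int\hat g^2d\nu<\infty$.*

*(ii) As $d\to\infty$, both $\liminf_n e_n$ and $\limsup_n e_n$ equal $(3+o(1))\sigma^2/d$.*

Complete proofs of all results are in the appendices.

**Notation.** Outside the main statements we take $\sigma=1$. Put $k=n^{1/d}$ and
$$\mathbf K=k^3\big(K(x_i,x_j)\big)_{i,j},\qquad A=\mathbf K^{-1},\qquad \|\beta\|_K^2=\beta^{\mathsf T}\mathbf K\beta,\qquad T_n=\mathbb E\operatorname{tr}A .$$
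We will see that $T_n\asymp n$. A vector $\beta\in\mathbb R^n$ acts on functions by $\langle\beta,f\rangle=\sum_i\beta_if(x_i)$. "With high probability" means with probability tending to one as $n\to\infty$.

**Relation to earlier settings.** Inconsistency in fixed dimension is known for Sobolev-type kernels (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023) and for Sobolev norms more generally (Karhadkar et al., 2026). These results do not cover the network norm. The value $3/d$ in Proposition 2.1 is what the heuristic risk formula used by Mallinar et al. (2022) predicts for this kernel. Our proof of it splits the spectrum as in Bartlett et al. (2020).

Barzilai and Shamir (2026) treat non-Euclidean norms without Gaussianity, for high-dimensional linear regression. Bubeck et al. (2020) find the weight needed for approximate memorization up to logarithmic factors when $n$ is polynomial in $d$. To our knowledge, no previous result gives the risk of $\hat f$ in any fixed dimension above one.

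## 3 The cost of interpolating noise

Let $\rho(t)=\rho_0(1-t^2)^{(d+1)/2}$ be normalized to a probability density on $[-1,1]$, and define
$$B_n=\sqrt{\frac{k^3\,T_n}{2\rho_0\log k}}\;\asymp\;\frac{n^{\frac12+\frac3{2d}}}{\sqrt{\log n}} .$$

**Theorem 3.1.** *In Setting A, $\|\hat f\|/(\sigma B_n)\to1$ in probability.*

Since $k^3T_n=\mathbb E\|\hat g\|_{\mathcal H}^2$, the freedom to choose neurons saves exactly the factor $\sqrt{2\rho_0\log k}$.

### 3.1 Representing the kernel interpolator cheaply

Let $N(\xi)$ be the least norm of a network interpolating $\xi$.

**Proposition 3.2.** $\mathbb E[N(\xi)\mid X]\le(1+o_P(1))B_n$.

*Proof sketch.* Write $\hat g$ as a mixture of neurons with small biases. Given $X$, the mixture weights form a Gaussian field. Keep only the neurons whose weights exceed about $\sqrt{2\log k}$ standard deviations, and rescale. This divides the total weight by that factor. The change in the weights is large, but an $L^4$ estimate shows that it barely changes the function. ∎

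An analogous logarithmic saving is known for overcomplete Gaussian dictionaries (Wojtaszczyk, 2010).

### 3.2 Dual certificates

A lower bound needs a vector $\beta$ that correlates strongly with $y$ and weakly with every neuron. We build it from a local approximation to $A\xi$.

**Definition 3.3.** A *local rule* is a matrix $M=M(X)\in\mathbb R^{n\times n}$, defined for each $n$ and unchanged when all inputs are rotated together, such that for some constant $R$ each column $j$

- is supported on, and determined by, the $N_j$ indexed inputs within distance $R/k$ of $x_j$;
- annihilates affine functions;
- has $\ell_1$ norm at most $RN_j^2$.

**Proposition 3.4.** *Let $M$ be a local rule, and put $s^2=\mathbb E\|M\xi\|_K^2$ and $\Gamma=\mathbb E\|M\xi-A\xi\|_K^2$. Suppose $s^2\asymp n$. Let $W=W(X)$ be a set of indices such that keeping only the columns in $W$ gives a local rule $M_W$, with $\mathbb E\|M_W\xi\|_K^2\le s^2/(20d)$.*

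*For each $\epsilon\in(0,1)$, with high probability there is a $\xi'$, equal to $\xi$ on $W$, for which $\beta=M\xi'$ satisfies*
$$\langle\beta,y\rangle\ge s\sqrt{T_n}-\tfrac12\Gamma-\epsilon n,\qquad |\langle\beta,f\rangle|\le(1+\epsilon)\,s\sqrt{T_n}\,\frac{\|f\|}{B_n}\quad\text{for all networks }f .$$

*Proof sketch.* Among roughly $nk$ neurons, only $o(n)$ have a correlation with $M\xi$ above $(1+\epsilon)\sqrt{2\log k}$ standard deviations. Šidák's inequality and Gaussian concentration remove all of these by moving $\xi$ a distance $o(\sqrt n)$. ∎

This use of Šidák's inequality goes back to Gluskin (1989); see also Rothvoss (2017). The set $W$ is not needed for Theorem 3.1, but it is essential in the next section.

## 4 Generalization of low-norm interpolating networks

Our main result covers every interpolator of nearly minimal norm. This form of guarantee, and the use of duality to obtain it, are due to Zhou et al. (2020) in linear regression.

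**Theorem 4.1.** *In Setting A, let $\alpha_n\ge1$ tend to $1$. Let $\mathcal I_n$ be the set of networks that interpolate the labels and have $\|f\|\le\alpha_n\|\hat f\|$. Then*
$$\lim_{n\to\infty}\mathbb E\sup_{f\in\mathcal I_n}\int\min\{|f-f^*-\hat g|,\,1\}\,d\nu=0 .$$

*Proof sketch.* Set aside a small block of the sample. At some of its points, the noise happens to fall very near the value that kernel interpolation predicts from the remaining data. Call these points $V$. Every interpolator is close to $f^*+\hat g$ on $V$.

We construct a nearly tight certificate whose weights on $V$ are the small prediction residuals, up to positive factors. Conditionally, these residuals are independent and symmetric, so they can serve as Rademacher signs. The duality gap then bounds the Rademacher complexity, on $V$, of all low-norm networks that fit the other points. Agreement on $V$ therefore extends to the sphere. ∎

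**Corollary 4.2.** *In Setting A, fix $L>0$ and choose any $f_n\in\mathcal I_n$, for example $f_n=\hat f$. Then*
$$0<\liminf_n\mathbb E\,\mathcal E_L(f_n)\le\limsup_n\mathbb E\,\mathcal E_L(f_n)\le C_d\,\sigma^2,$$
*where $C_d$ does not depend on $L$. As $d\to\infty$, both limits equal*
$$(3+o(1))\,\frac{\sigma^2}{d}.$$

This follows from Proposition 2.1, since $z\mapsto\min\{z^2,L\sigma^2\}$ is bounded and Lipschitz.

Clipping cannot be dropped from a statement about all of $\mathcal I_n$. A smooth bump of height one and radius $c/k$ is a mixture of neurons of total weight $O(k)$, by the scaling of the norm (Ongie et al., 2020). Place it in a cap containing no data and multiply it by $k^{1/4}\sqrt n$. This costs $o(B_n)$, but its squared $L^2$ norm has order $\sqrt k$.

## 5 Discussion

Corollary 4.2 gives a quantitative law for the passage from tempered to benign overfitting. It also shows that, on the sphere, learning the first layer has no asymptotic effect on how noise enters the predictions.

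Several questions remain. We have not bounded the unclipped risk of the exact minimizer, or obtained a rate in $n$. We make no claim that gradient descent finds a member of $\mathcal I_n$, and we do not treat classification. The surplus of neurons also uses the curvature of the sphere. On a flat full-dimensional domain there is no such surplus, and the answer may differ.

## A Proofs for Section 2

Throughout the appendices, $n$ is large and $\omega=\log^3n$. Constants may depend on $d$ and $f^*$. We also use $\mathbf K$ and $A$ for samples of any size $N\asymp n$, keeping $k$ unchanged.

Suppose a fresh point $x$, with noise $\xi_x$, is added to a sample $S$. Let $\hat g_S$ and $A_S$ refer to $S$, let $A$ refer to $S\cup\{x\}$, and put $a=Ae_x$. Block inversion gives
$$\frac1{a_x}=\min_{\beta_x=1}\|\beta\|_K^2,\qquad \xi_x-\hat g_S(x)=\frac{a\cdot\xi}{a_x},\qquad D:=A\xi-A_S\xi_S=\frac{a\cdot\xi}{a_x}\,a, \tag{1}$$
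where the minimum is attained at $a/a_x$.

### A.1 The kernel

By the Funk–Hecke formula (see Bach, 2017), integration against $\psi_{\theta,t}$ multiplies spherical harmonics of degree $\ell$ by a scalar $\lambda_\ell(t)$. So $K$ has eigenvalues $\Lambda_\ell=\int_{-1}^1\lambda_\ell^2$, with multiplicities $d_\ell\sim c\,\ell^{d-1}$.

The functions $\lambda_0,\lambda_1$ are positive on $(-1,1)$. For $\ell\ge2$, two integrations by parts in Rodrigues' formula give
$$\lambda_\ell=b_\ell\,\varpi\,q_{\ell-2},\qquad \varpi(t)=(1-t^2)^{(d+2)/2},\qquad b_\ell^2=\frac{c}{d_\ell\,\ell(\ell-1)(\ell+d-1)(\ell+d)}, \tag{2}$$
where the $q_j$ are the orthonormal polynomials for the weight $\varpi$.

By Darboux's formula (Szegő, 1975, Theorem 8.21.8), the $q_j$ are uniformly bounded on $[-\frac12,\frac12]$, and $q_j^2\varpi\,dt$ converges weakly to the arcsine law. Hence
$$\Lambda_\ell\sim c\,\ell^{-(d+3)},\qquad \lambda_\ell(t)^2\,dt/\Lambda_\ell\to\rho(t)\,dt\ \text{ weakly}. \tag{3}$$

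We also need a decomposition in space. If a signed measure $m$ annihilates affine functions, then
$$\int_{-1}^1\langle m,\psi_{\theta,t}\rangle^2dt=\tfrac1{12}\iint|\theta\cdot(x-x')|^3\,dm\,dm .$$
On such measures, $K$ therefore has the same quadratic form as a positive multiple of $|x-x'|^3$.

Let $\kappa$ be a smooth, radial, positive definite function supported in the unit ball, with $\kappa(z)=1-\kappa_2|z|^2+O(|z|^4)$. By scaling, the multiple of $|z|^3$ above equals
$$c\int_0^\infty\big[\kappa(z/u)-1+\kappa_2|z|^2/u^2\big]u^2\,du .$$
Here $c>0$, because $\kappa$ is a characteristic function and so the bracket is nonnegative. For a constant $r$, let $K^{\rm lo}(z)$ be the part of this integral over $u>r/k$, and put $K^{\rm hi}(z)=c\int_0^{r/k}\kappa(z/u)u^2du$. These kernels have four properties.

- $K^{\rm hi}$ is positive semidefinite and vanishes for $|z|>r/k$.
- $|K^{\rm lo}(z)|\le C|z|^4k/r$.
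- $K=K^{\rm hi}+K^{\rm lo}$ on measures that annihilate affine functions, since the polynomial terms drop out.
- $K\succeq K^{\rm hi}$ on the sphere.

For the last property, degrees $\ell\ge2$ are covered by the third property and positive definiteness of $\kappa$. In degrees $0$ and $1$, the eigenvalues of $K^{\rm hi}$ tend to zero.

### A.2 Moment bounds

**Lemma A.1.** *Let $r_i$ be the distance from $x_i$ to its nearest neighbor.*

*(i) $A\preceq C\operatorname{diag}(\min\{kr_i,1\}^{-3})$, and $\mathbb E\operatorname{tr}A^{9/4}\le Cn$.*

*(ii) Every moment of $1/a_x$ is bounded in $n$. In particular, $T_n\asymp n$.*

*(iii) The variables $|a|$, $\hat g_S(x)$ and $\|D\|_K$ are bounded in $L^{17/8}$.*

*(iv) Some network of norm $o_P(B_n)$ agrees with $f^*$ on the sample.*

*Proof.* (i) When $u<r_i$, row $i$ of the positive semidefinite matrix $(\kappa((x_i-x_j)/u))_{ij}$ is $e_i$. This matrix thus dominates $\operatorname{diag}(\mathbf 1\{u<r_i\})$. Integrating over $u\le1/k$ gives the first claim. The second follows from $\Pr(kr_i\le u)\le Cu^d$ and $3\cdot\frac94<d$.

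(ii) Let $\Pi$ project $\mathbb R^N$ onto the sampled harmonics of degree at most $\ell$, and put $\beta^{(i)}=(I-\Pi)e_i$. We have $\beta^{(i)}_i\ge\frac12$ for all but $C\ell^d$ indices. By (3), $\sum_i\|\beta^{(i)}\|_K^2\le CN(k/\ell)^3$. So (1) and exchangeability give
$$\Pr(1/a_x>u)\le C(\ell/k)^d+C(k/\ell)^3/u .$$
Since $1/a_x\le Ck^3$ always, we may take $\ell\asymp ku^{-1/4}$, and the right side is at most $Cu^{-1/4}$.

Now split $S$ into $q$ nearly equal parts. The minimum in (1) is at most its value for each part. These values are independent, by rotation invariance. So the tail is at most $C_qu^{-q/4}$ for every $q$.

(iii) By Jensen's inequality, $\mathbb E|a|^{9/4}\le\mathbb E(A^{9/4})_{xx}\le C$. Combine this with (1), (ii) and Hölder's inequality, noting that $\|D\|_K=|a\cdot\xi|/\sqrt{a_x}$.

(iv) Jackson's theorem gives a polynomial $f_0$ of degree at most $\omega$ with $\|f^*-f_0\|_\infty\le C/\omega$. By (3), $\|f_0\|_{\mathcal H}^2\le C\omega^{d+3}$. By (i), the kernel interpolator of $f^*-f_0$ has squared $\mathcal H$-norm $O_P(k^3n/\omega^2)$. Every $g\in\mathcal H$ is a mixture of neurons of total weight at most $C\|g\|_{\mathcal H}$. ∎

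### A.3 Risk of the kernel interpolator (Proposition 2.1)

Put $\gamma=3/d$. List orthonormal harmonics $\phi_j$ in order of degree. By (3), their eigenvalues satisfy $\mu_j\sim c\,j^{-1-\gamma}$. We always cut this list at the end of a degree, so that $\phi=(\phi_j)_{j\le p}$ has $|\phi(x)|^2=p$.

*Proof of (i).* The upper bound is Lemma A.1(iii).

For the lower bound, write $\hat g(x)=\sum_i l_i(x)\xi_i$ and $\hat\phi(x)=\sum_il_i(x)\phi(x_i)$. By (1),
$$|\phi(x)-\hat\phi(x)|^2\min_{j\le p}\mu_j\le\frac{1}{k^{3}a_x},$$
so $\mathbb E|\phi-\hat\phi|^2\le Cp(p/n)^\gamma$. This is at most $p/4$ if $p/n$ tends to a small positive constant. Then Cauchy–Schwarz gives
$$p/2\le\mathbb E\sum_il_i(x)\,\phi(x_i)\cdot\phi(x)\le\big(\mathbb E\hat g(x)^2\big)^{1/2}(np)^{1/2}.$$
Thus $\mathbb E\hat g(x)^2$ is bounded below. By the $L^{17/8}$ bound, so is $e_n$. ∎

*Proof of (ii).* In this proof, estimates are understood after $n\to\infty$. Constants are absolute, and $o(\cdot)$ refers to $d\to\infty$.

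Use $N=n+1$ points. By (1), $\hat g(x)$ has the law of $\sqrt{Y_i}\,Z$, where $Z$ is an independent standard normal and $Y_i=\sum_{j\ne i}A_{ij}^2/A_{ii}^2$. Rescaling the kernel does not change $Y_i$, so assume $N\mu_j\sim(j/N)^{-1-\gamma}$.

Cutting at $p\sim uN$ writes the Gram matrix as
$$\Phi\operatorname{diag}(\mu_j)_{j\le p}\Phi^{\mathsf T}+\zeta_u(I+E_u),$$
where $\Phi$ has rows $\phi(x_i)$ and $E_u$ has zero diagonal. Summing the remaining eigenvalues and their squares gives
$$\zeta_u\to u^{-\gamma}/\gamma,\qquad \mathbb E\|E_u\|_F^2\le N\gamma^2/u .$$
Fix $u=\gamma^{3/4}$, and write the Gram matrix divided by $\zeta_u$ as $G=G_0+I+E_u$.

*Small eigenvalues.* For every $u'\ge u$ we have $G\succeq(\zeta_{u'}/\zeta_u)(I+E_{u'})$. Taking $(u/u')^\gamma=3z$ shows that the expected fraction of eigenvalues below $z\le\frac14$ is at most $4(3z)^{d/3}$. Integrate this bound, using Lemma A.1(i) for uniform integrability in $n$. The eigenvalues below $\frac14$ contribute at most $Ne^{-cd}$ to $\mathbb E\operatorname{tr}G^{-2}$.

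The function $1/\max\{z,\frac14\}$ is Lipschitz, and hence Lipschitz on symmetric matrices in Frobenius norm. Therefore
$$G^{-1}=I-P+E,\qquad P=I-(I+G_0)^{-1},\qquad \mathbb E\|E\|_F^2\le CN\gamma^{5/4}.$$

*The matrix $P$.* We have $\mathbb E\|\Phi^{\mathsf T}\Phi/N-I\|_F^2\le p^2/N$. So the number $q$ of eigenvalues of $\Phi^{\mathsf T}\Phi/N$ outside $1\pm\gamma^{1/8}$ has mean at most $N\gamma^{5/4}$. Replacing them by $1$ is a change of rank $q$, which changes $\operatorname{tr}P^2$ by at most $q$. Hence
$$\frac{\mathbb E\operatorname{tr}P^2}{N}=(1+o(1))\int_0^u\frac{dz}{(1+\zeta_uz^{1+\gamma})^2}+o(\gamma)=(1+o(1))\gamma .$$
Moreover, $0\preceq P\preceq I$, and $P\preceq2\Phi\Phi^{\mathsf T}/N+P'$ for a projection $P'$ of rank at most $q$. Thus $|Pe_i|^2\le P_{ii}\le3u+P'_{ii}$, and $\mathbb E\sum_iP_{ii}^2=o(\gamma)N$.

*Conclusion.* Call $i$ bad if $P'_{ii}$ or $|Ee_i|^2$ exceeds $\gamma^{1/8}$. The expected number of bad indices is $o(\gamma)N$. Each contributes at most $1$ to $\operatorname{tr}P^2$ and at most $L$ to the clipped loss.

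For the other indices, $(G^{-1})_{ii}=1+o(1)$ and $Y_i=o(1)$ uniformly. So $\mathbb E_Z\min\{Y_iZ^2,L\}=(1+o(1))Y_i$, and the expected sum of these $Y_i$ is $(1+o(1))\gamma N$. Exchangeability completes the proof. ∎

## B Proofs for Section 3

### B.1 Local approximation of the inverse Gram matrix

Given $\lambda,R>0$, let $m^{(i)}$ maximize
$$Q_i(m)=2m_i-\|m\|_K^2-\lambda|m|^2$$
over vectors that annihilate affine functions and are supported within $R/k$ of $x_i$. Optimality gives
$$m^{(i)}_i=\|m^{(i)}\|_K^2+\lambda|m^{(i)}|^2. \tag{4}$$
So $|m^{(i)}|\le1/\lambda$, and these columns form a local rule. The next lemma is a form of the screening effect in kriging (Stein, 2002).

**Lemma B.1.** *For every $\epsilon>0$ there are $\lambda,R$ such that, for large $n$ and all sample sizes in $[n/2,n+1]$,*
$$\mathbb E\big[\|m^{(i)}-Ae_i\|_K^2+|m^{(i)}-Ae_i|^2\big]\le\epsilon .$$

*Proof.* Let $A_\lambda=(\mathbf K+\lambda I)^{-1}$. By Lemma A.1(i), $A_\lambda e_i\to Ae_i$ in both mean square norms as $\lambda\to0$, uniformly in $n$. Fix $\lambda$. Since
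$$(A_\lambda)_{ii}-Q_i(m)=\|m-A_\lambda e_i\|_K^2+\lambda|m-A_\lambda e_i|^2,$$
it suffices to find a matrix $M$ with admissible columns for which $n^{-1}\mathbb E[\operatorname{tr}A_\lambda-\sum_iQ_i(Me_i)]$ is arbitrarily small.

Take nested cubic grids in $\mathbb R^{d+1}$, with small side $b/k$ and large side $b'/k$. Let $\Pi$ project onto the vectors that annihilate affine functions within each small cube. Its corank is at most $Cn/b^d$.

Let $\mathbf K^{\rm hi}$ and $\mathbf K^{\rm lo}$ be the Gram matrices of the kernels in Section A.1, multiplied by $k^3$. Obtain $\hat{\mathbf K}\succeq0$ from $\mathbf K^{\rm hi}$ by deleting the entries between different large cubes. Only points within $r/k$ of a face are affected. For a suitable shift of the grids, therefore, $\mathbb E\operatorname{rank}(\mathbf K^{\rm hi}-\hat{\mathbf K})\le Cnr/b'$.

Put $M=\Pi(\Pi\hat{\mathbf K}\Pi+\lambda I)^{-1}$. It is block diagonal, and its columns are admissible for $R=b'\sqrt{d+1}$. Since $M(\hat{\mathbf K}+\lambda I)M=M$,
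$$\sum_iQ_i(Me_i)=\operatorname{tr}M-\operatorname{tr}\big(M(\mathbf K-\mathbf K^{\rm hi})M\big)\ge\operatorname{tr}M-\lambda^{-2}\operatorname{tr}(\Pi\mathbf K^{\rm lo}).$$

The matrix $\mathbf K^{\rm lo}$ has zero diagonal, and entries at most $Cb^4/r$ within a small cube. Each block of $I-\Pi$ has rank at most $d+2$. So
$$\operatorname{tr}(\Pi\mathbf K^{\rm lo})=-\operatorname{tr}((I-\Pi)\mathbf K^{\rm lo})\le Cnb^4/r .$$
Eigenvalue interlacing and $\mathbf K^{\rm hi}\preceq\mathbf K$ give
$$\mathbb E\operatorname{tr}M\ge\mathbb E\operatorname{tr}A_\lambda-C\lambda^{-1}n\,(b^{-d}+r/b').$$
Choose $b$ large, then $r$, then $b'$. ∎

### B.2 Correlations with neurons

**Lemma B.2.** *Let $M$ be a local rule, and put $H(v)=k^{3/2}\langle M\xi,\psi_v\rangle$. Uniformly over any deterministic set of polynomially many $v=(\theta,t)$,*
$$\operatorname{Var}(H(v)\mid X)=\rho(t)\,\mathbb E\|M\xi\|_K^2+o_P(n).$$
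*Also, $\operatorname{tr}M=\mathbb E\operatorname{tr}M+o_P(n)$ and $\mathbb E\|M\|_F^2=O(n)$.*

*Proof.* First consider a measure $m$ with $\|m\|_1\le1$ that annihilates affine functions and is supported within distance $r$ of a point $x_0$.

Write a uniform $\theta$ as $ux_0+\sqrt{1-u^2}\,\vartheta$, where $\vartheta$ is a uniform unit vector orthogonal to $x_0$. The density of $u$ is $p(u)\propto(1-u^2)_+^{(d-2)/2}$, which is Lipschitz. The value $\langle m,\psi_{\theta,t}\rangle$ is at most $r$ in size, and vanishes unless $|u-t|\le r$. In that range, on the support of $m$,
$$\theta\cdot x-t=u-t+\sqrt{1-t^2}\;\vartheta\cdot x+O(r^{3/2}).$$
Substituting $u-t=z\sqrt{1-t^2}$ gives, uniformly in $t$,
$$\mathbb E_\theta\langle m,\psi_{\theta,t}\rangle^2=p(t)(1-t^2)^{3/2}\int_{\mathbb R}\mathbb E_\vartheta\big\langle m,(z+\vartheta\cdot x)_+\big\rangle^2dz+O(r^{7/2}).$$
The prefactor is proportional to $\rho(t)$. Integrating over $t$ identifies the constant, so for $r=R/k$,
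$$k^3\,\mathbb E_\theta\langle m,\psi_{\theta,t}\rangle^2=\rho(t)\|m\|_K^2+O(k^{-1/2}).$$

Now $\operatorname{Var}(H(v)\mid X)=k^3\sum_j\langle Me_j,\psi_v\rangle^2$. By rotation invariance its mean does not depend on $\theta$. The counts $N_j$ have bounded moments, so the mean is $\rho(t)\mathbb E\|M\xi\|_K^2+o(n)$. The same moment bounds give $\mathbb E\|M\|_F^2=O(n)$.

For concentration, delete the columns with $N_j>\log n$. This has an effect only with superpolynomially small probability. Moving one input now changes $O(\log n)$ terms, each of size $O(k\log^4n)$. By McDiarmid's inequality and a union bound, the deviations are at most $k\sqrt n\operatorname{polylog}n=o(n)$. The trace is handled in the same way. ∎

Together, Lemmas B.1 and B.2 give
$$\operatorname{tr}A=T_n+o_P(n). \tag{5}$$

### B.3 Dual certificates (Proposition 3.4)

Write $H=H_1+H_2$, where $H_1$ comes from the columns in $W$. Given $X$, the two fields are independent. Set
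$$\tau=(1+\epsilon/2)\,s\sqrt{2\rho_0\log k}.$$
In $\mathbb S^d\times[-1,1]$, take a coarse net of mesh $1/(k\omega)$ with $O((k\omega)^{d+1})$ points, and a fine net of mesh $n^{-3}$. For a fine point $v$, let $\bar v$ be a nearest coarse point.

Only columns with $|\theta\cdot x_j-t|\le C/k$ contribute to $H_i(v)-H_i(\bar v)$. With high probability there are $O(n/k)$ such columns for every fine $v$, and all $N_j\le\log n$. These increments then have conditional variance at most
$$Ck^3\cdot\frac nk\cdot\frac{\log^4n}{(k\omega)^2}=\frac{Cn}{\log^2n}.$$
Their probabilities of exceeding $\sqrt n$ in size sum to $o(1)$.

Fix an $X$ for which this and Lemma B.2 hold. On the coarse net,
$$\Pr(|H_1(v)|>\tau/2)\le2k^{-4d},\qquad \Pr(|H_1(v)|+|H_2(v)|>\tau)\le4k^{-1-\epsilon/2}. \tag{6}$$
So with high probability $|H_1|\le\tau/2$ on the coarse net, and all increments of $H_1$ are at most $\sqrt n$.

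Condition also on $\xi_W$. Let $\mathcal C$ be the set of values of $\xi_{W^c}$ for which
$$|H_2(v)|\le\tau-|H_1(v)|\ \text{ on the coarse net},\qquad |H_2(v)-H_2(\bar v)|\le\sqrt n\ \text{ on the fine net}.$$
This is an intersection of symmetric slabs, each of Gaussian measure at least $\frac12$. By (6) and Markov's inequality, the measures of their complements sum to $o_P(n)$.

Šidák's inequality (Šidák, 1967) states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\mathcal C$ has measure $e^{-o_P(n)}$. By Gaussian concentration, $\xi_{W^c}$ lies within $o_P(\sqrt n)$ of $\mathcal C$. Replace it by its nearest point in $\mathcal C$ to obtain $\xi'$.

For $\beta=M\xi'$, we now have $k^{3/2}\sup_v|\langle\beta,\psi_v\rangle|\le\tau+3\sqrt n$. On the sphere, every neuron $(w\cdot x+b)_+$ is either $|w|\psi_v$ for some $v$, or is affine and annihilated by $\beta$. Since $\sqrt n=o(\tau)$, the second inequality of the proposition follows.

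That inequality and Lemma A.1(iv) give $\langle\beta,f^*\rangle=o_P(n)$. Next, $|M^{\mathsf T}\xi|=O_P(\sqrt n)$, and $\xi^{\mathsf T}M\xi$ has conditional variance at most $2\|M\|_F^2$. So
$$\beta\cdot\xi=\xi^{\mathsf T}M\xi+o_P(n)=\mathbb E\operatorname{tr}M+o_P(n).$$
Finally, expanding $\Gamma$ gives $\mathbb E\operatorname{tr}M=\frac12(s^2+T_n-\Gamma)\ge s\sqrt{T_n}-\frac12\Gamma$. ∎

### B.4 Representing the kernel interpolator (Proposition 3.2)

Fix $h,\epsilon\in(0,\frac12)$; constants may depend on them. Let $\pi$ be the uniform law on $\mathbb S^d\times[-h,h]$. Write $f_\ell$ for the degree-$\ell$ component of a function $f$, and define
$$\Lambda_\ell^h=\frac1{2h}\int_{-h}^h\lambda_\ell^2,\qquad \|f\|_h^2=\sum_\ell\frac{\|f_\ell\|_2^2}{\Lambda^h_\ell},\qquad (\mathcal Tf)(\theta,t)=\sum_\ell\frac{\lambda_\ell(t)}{\Lambda^h_\ell}f_\ell(\theta).$$
By (3), $\Lambda^h_\ell/\Lambda_\ell\to\rho_h:=\frac1{2h}\int_{-h}^h\rho$. In particular, $\|\cdot\|_h$ is equivalent to $\|\cdot\|_{\mathcal H}$.

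The map $\mathcal T$ is an isometry into $L^2(\pi)$, with adjoint $\mathcal T^*\mu=\int\mu(v)\psi_v\,d\pi(v)$. Thus $\mathcal T^*\mu$ is a mixture of total weight at most $(1+h)\|\mu\|_{L^1(\pi)}$. Any $f=\mathcal T^*\mathcal Tf$ has total weight at most $(1+h)\|f\|_h$.

**Step 1: a Strichartz-type estimate.** Let $J=k\omega^2$. Let $\mathcal P$ be the Poisson smoothing operator, which multiplies degree $\ell$ by $e^{-\ell/J}$. It contracts $L^1$ and, acting in $\theta$, commutes with $\mathcal T$. We claim that $U=\mathcal T\mathcal P$ satisfies
$$\|Uf\|_\infty^2\le CJ^d\|f\|_h^2,\qquad \|Uf\|_{L^4(\pi)}^4\le CJ^{d-1}\|f\|_h^4. \tag{7}$$

Put $\Psi(\theta)=\sum_\ell e^{-\ell/J}f_\ell(\theta)^2/\Lambda^h_\ell$. By (2), boundedness of the $q_j$ and Cauchy–Schwarz give $\sup_t|Uf|^2\le CJ\Psi$. Their orthogonality gives $\int_{-h}^h|Uf|^2dt\le C\Psi$.

Since $\|f_\ell\|_\infty^2\le d_\ell\|f_\ell\|_2^2$, we have $\|\Psi\|_\infty\le CJ^{d-1}\|f\|_h^2$. This proves the first bound.

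Sogge (1986) proved that $\|f_\ell\|_4\le C(1+\ell)^{(d-2)/4}\|f_\ell\|_2$ on $\mathbb S^d$ for $d\ge3$. Hence $\|\Psi\|_2\le CJ^{(d-2)/2}\|f\|_h^2$. As $\|Uf\|_4^4\le CJ\|\Psi\|_2^2$, the second bound follows.

**Step 2: removing negligible parts.** Condition on $X$, and write $\mathbb E_\xi$ for the remaining expectation. Project $\xi$ onto the eigenvectors of $A$ with eigenvalue at most $\omega$. Let $f$ be $k^{-3/2}$ times the kernel interpolator of this projection.

Then $f$ is a centered Gaussian element of $\mathcal H$, whose covariance has norm at most $\omega$ and trace at most $\operatorname{tr}A$. Also,
$$\mathbb E_\xi\|k^{-3/2}\hat g-f\|_{\mathcal H}^2\le\operatorname{tr}A^2/\omega .$$
The degrees above $k\omega$ contribute at most $\omega^2nk^3\sum_{\ell>k\omega}d_\ell\Lambda_\ell\le Cn/\omega$ to $\mathbb E_\xi\|f\|_{\mathcal H}^2$. On lower degrees, $\mathcal P^2$ is within $2/\omega$ of the identity. Therefore
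$$\mathbb E_\xi\|k^{-3/2}\hat g-\mathcal P^2f\|_h^2=O_P(n/\omega). \tag{8}$$
Any fixed set of degrees contributes $O(\omega)$ to $\mathbb E_\xi\|f\|_h^2$. By (5), it follows that $\mathbb E_\xi\|f\|_h^2\le T_n/\rho_h+o_P(n)$.

**Step 3: thresholding.** Let $\tau^2=2(1-\epsilon)\log k$. With $Z$ standard normal, put
$$\chi(z)=\frac{\operatorname{sign}(z)\,\mathbf 1\{|z|>\tau\}}{\mathbb E\big[|Z|\,\mathbf 1\{|Z|>\tau\}\big]}.$$
Then $\mathbb E Z\chi(Z)=1$, $\mathbb E|\chi(Z)|\le1/\tau$, and $\mathbb E\chi(Z)^2\le Ck^{1-\epsilon}$.

Let $F=Uf$, with covariance $\Sigma(v,v')$ and standard deviation $s(v)$, and let $s_0=\sqrt n/\omega$. Define $\mu=s\,\chi(F/s)$ where $s\ge s_0$, and $\mu=F$ elsewhere. Then
$$\mathbb E_\xi\|\mu\|_{L^1(\pi)}\le\tau^{-1}\big(\mathbb E_\xi\|f\|_h^2\big)^{1/2}+s_0. \tag{9}$$

The Hermite expansion of $\chi(z)-z$ starts in degree three. So the covariance of $\mu-F$ at $(v,v')$ is at most $Ck^{1-\epsilon}|\Sigma(v,v')|^3/s_0^4$ in absolute value.

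Let $e_v$ represent the functional $g\mapsto(Ug)(v)$, so that $\|e_v\|_h^2\le CJ^d$ by (7). The kernel of $UU^*$ is $(Ue_v)(v')$. Also $\Sigma(v,\cdot)=U\mathcal Se_v$, where the covariance operator $\mathcal S$ of $f$ has norm at most $C\omega$. Hölder's inequality and (7) give
$$\begin{aligned}\mathbb E_\xi\|U^*(\mu-F)\|_h^2&\le\frac{Ck^{1-\epsilon}}{s_0^4}\,\sup_v\|Ue_v\|_4\,\|U\mathcal Se_v\|_4^3\\&\le\frac{Ck^{1-\epsilon}\,\omega^3J^{3d-1}}{s_0^4}\le n\,k^{-\epsilon}\omega^{C}.\end{aligned}\tag{10}$$

Now decompose
$$k^{-3/2}\hat g=\mathcal T^*(\mathcal P\mu)-U^*(\mu-F)+\big(k^{-3/2}\hat g-\mathcal P^2f\big).$$
By (8) and (10), the last two terms have expected total weight $o_P(\sqrt{n/\log n})$. With (9), this gives
$$\mathbb E_\xi N(\xi)\le\Big((1+h)\sqrt{\frac{\rho_0}{(1-\epsilon)\rho_h}}+o_P(1)\Big)B_n .$$
Let $h,\epsilon\to0$. ∎

### B.5 The minimum norm (Theorem 3.1)

Apply Proposition 3.4 with $f^*=0$, $W=\emptyset$, and the rule of Lemma B.1. Then $\Gamma\le\epsilon n$ and $|s-\sqrt{T_n}|\le\sqrt\Gamma$. Since $\epsilon$ is arbitrary, $N(\xi)/B_n\ge1-o_P(1)$.

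This ratio is nonnegative and, by Proposition 3.2, has conditional mean at most $1+o_P(1)$. It therefore tends to $1$ in probability. By Lemma A.1(iv), $\|\hat f\|=N(\xi)+o_P(B_n)$. ∎

## C Proofs for Section 4

### C.1 Local prediction at a fresh point

We first make (1) local. Let $m$ be the column of Section B.1 for $x$ in the sample $S\cup\{x\}$. Call $x$ *regular* if $m_x\ge1/b$ and $|m|\le b$, for a constant $b$. For regular $x$, put
$$c(x)=m_x,\qquad \tilde g(x)=\xi_x-\frac{m\cdot\xi}{m_x},\qquad \tilde D=(\xi_x-\tilde g(x))\,m .$$
Otherwise set all three to zero. The functions $c$ and $\tilde g$ depend only on the data in $S$. By (4),
$$\mathbb E_\xi\|\tilde D\|_K^2\le b^3. \tag{11}$$

**Lemma C.1.** *For every $\epsilon>0$ there are $\lambda,R,b$ such that, for large $n$ and $n/2\le|S|\le n$,*
$$\mathbb E\|D-\tilde D\|_K^2\le\epsilon^2,\qquad \Pr\big(|\tilde g(x)-\hat g_S(x)|+|c(x)-a_x|>\epsilon\big)\le\epsilon .$$

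*Proof.* Fix $b$ and send the error in Lemma B.1 to zero. On the event that $x$ is regular, all three differences tend to zero in probability, by (1). The first also does so in mean square, by (11), conditional Gaussianity and Lemma A.1(iii).

The limiting probability that $x$ is not regular is at most $\Pr(a_x\le2/b\text{ or }|a|\ge b/2)$. By Lemma A.1, this tends to zero as $b\to\infty$, and so does the contribution of that event to $\mathbb E\|D\|_K^2$. ∎

### C.2 A certificate with prescribed weights

Let $I$ be the last $\lfloor\delta n\rfloor$ indices, and let $S$ be the others. Define $c$ and $\tilde g$ from $S$, using the parameters of Lemma C.1. Below, $C$ does not depend on $\epsilon$ or $\delta$, and $C_\epsilon$ does not depend on $\delta$.

**Lemma C.2.** *Fix $\epsilon\in(0,1)$, and then a sufficiently small $\delta>0$. With high probability, every network with $\|f\|\le(1+\epsilon\delta)B_n$ that fits the labels on $S$ satisfies*
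$$\sum_{i\in I}c(x_i)\big(\xi_i-\tilde g(x_i)\big)\big(f(x_i)-y_i\big)\le C\epsilon\delta n .$$

*Proof.* For $i\in I$, let $D_i$ and $\tilde D_i$ be the exact and local updates from adding $x_i$ alone to $S$. Put $\beta_S=A_S\xi_S$, padded with zeros.

The quadratic $\mathcal J(\beta)=2\beta\cdot\xi-\|\beta\|_K^2$ is maximized at $A\xi$. Among vectors supported on $S\cup\{i\}$, it is maximized at $\beta_S+D_i$. Expanding $\mathcal J(\beta_S+\sum_i\tilde D_i)$ gives
$$\begin{aligned}\Big\|A\xi-\beta_S-\sum_{i\in I}\tilde D_i\Big\|_K^2={}&\Big[\mathcal J(A\xi)-\mathcal J(\beta_S)-\sum_i\|D_i\|_K^2\Big]\\&+\sum_i\|D_i-\tilde D_i\|_K^2+\sum_{i\ne j}\tilde D_i^{\mathsf T}\mathbf K\tilde D_j .\end{aligned}$$
We bound the means of the three terms.

1. Let $\Delta_N$ be the value of $\mathbb E\|D\|_K^2$ for a sample of size $N$. By telescoping, the bracket has mean $\sum_{N=|S|}^{n-1}(\Delta_N-\Delta_{|S|})$. Each $\Delta_N$ is within $C\epsilon$ of its local version. Adding at most $\delta n$ points changes the neighborhood of $x$ with probability at most $C_\epsilon\delta$. So (11) gives $|\Delta_N-\Delta_{|S|}|\le C\epsilon+C_\epsilon\delta$.
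2. The second term has mean at most $\epsilon^2\delta n$.
3. If $|x_i-x_j|>2R/k$, then $\tilde D_i$ and $\tilde D_j$ are linear in disjoint sets of noise variables, and the cross term has conditional mean zero. By (11), the other pairs contribute at most $C_\epsilon\delta^2n$.

For small $\delta$, the total is at most $C\epsilon\delta n$.

Apply Lemma B.1 again, to $S$ and with the finer accuracy $\epsilon\delta$, to obtain a local rule $M^S$. Define $M$ by
$$M\xi=M^S\xi_S+\sum_{i\in I}\tilde D_i .$$
This is a local rule with $\Gamma\le C\epsilon\delta n$. In particular, $s^2\asymp n$.

Let $W$ consist of $I$ and all points within $R/k$ of it, with $R$ from Lemma C.1. Membership in $W$ is determined locally, and $\mathbb E|W|\le C_\epsilon\delta n$. Hence
$$\mathbb E\|M_W\xi\|_K^2\le2\Gamma+2\,\mathbb E\sum_{j\in W}A_{jj}\le2\Gamma+C\sqrt{n\,\mathbb E|W|},$$
which is below $s^2/(20d)$ for small $\delta$.

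Proposition 3.4, with accuracy $\epsilon\delta$, now gives $\beta=M\xi'$ such that
$$\langle\beta,f\rangle-\langle\beta,y\rangle\le C\epsilon\delta n\qquad\text{whenever }\|f\|\le(1+\epsilon\delta)B_n .$$
For $i\in I$, coordinate $i$ of $M\xi$ is $c(x_i)(\xi_i-\tilde g(x_i))$. It depends only on $\xi_W=\xi'_W$, so it equals $\beta_i$. The terms indexed by $S$ vanish because $f$ fits those labels. ∎

### C.3 Low-norm interpolators (Theorem 4.1)

Fix $\eta\in(0,\frac14)$. By Lemma A.1, there is a $\Theta\ge2$ such that $|\hat g_S(x)|\le\Theta-1$ and $2/\Theta\le a_x\le\Theta-1$ with probability at least $1-\eta$, whenever $n/2\le|S|\le n$. With $\varphi$ the standard normal density, put
$$w=\eta/\Theta^2,\qquad p=2w\,\varphi(\Theta+1),\qquad \epsilon=\eta wp/\Theta .$$
Take the parameters of Lemma C.1 for this $\epsilon$. Then choose $\delta$ small enough for Lemma C.2, and so that a fresh point lies within $R/k$ of some $x_i$, $i\in I$, with probability at most $\eta$.

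The region
$$G=\{x:|\tilde g(x)|\le\Theta,\ 1/\Theta\le c(x)\le\Theta\}$$
depends only on the data in $S$. Lemma C.1 gives $\mathbb E\,\nu(G^c)\le2\eta$.

**Step 1: selecting validation points.** For $x\in G$, the noise density is at least $\varphi(\Theta+1)$ on $[\tilde g(x)-w,\tilde g(x)+w]$. So the noise law is a mixture in which the uniform law on this interval has weight $p$.

For each $i\in I$ with $x_i\in G$, generate $\xi_i$ from this mixture. This does not change the law of the data. Let $V$ be the set of indices that use the uniform component, and write $\xi_i=\tilde g(x_i)+wu_i$ for $i\in V$.

Let $\mathcal F$ be generated by $V$ and all data outside $V$. Given $\mathcal F$, the pairs $(x_i,u_i)_{i\in V}$ are independent and uniform on $G\times[-1,1]$. The class
$$\mathcal Z=\big\{f-f^*-\tilde g\ :\ \|f\|\le(1+\epsilon\delta)B_n,\ \ f(x_i)=y_i\text{ for }i\notin V\big\}$$
is determined by $\mathcal F$. By Theorem 3.1, with high probability it contains $f-f^*-\tilde g$ for every $f\in\mathcal I_n$.

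We work on the $\mathcal F$-measurable event that $\mathcal Z\ne\emptyset$ and $|V|\ge p\delta n/4$. It has probability at least $1-4\eta-o(1)$.

**Step 2: the complexity of $\mathcal Z$ on $V$.** For $z=f-f^*-\tilde g$ and $i\in V$, we have $f(x_i)-y_i=z(x_i)-wu_i$. So Lemma C.2 gives, with high probability,
$$\Xi(u):=\sup_{z\in\mathcal Z}\sum_{i\in V}u_i\,c(x_i)z(x_i)\le\Theta w|V|+\frac{C\epsilon\delta n}{w}\le\frac{C\eta|V|}{\Theta}.$$

Condition on $\mathcal F$ and the inputs in $V$. With high probability over these, the seminorm $\Xi(u)+\Xi(-u)$ is at most $C\eta|V|/\Theta$ with conditional probability at least $\frac34$. Borell's lemma (Borell, 1974) bounds the mean of a seminorm of a log-concave vector by an absolute constant times its $\frac34$-quantile. Hence $\mathbb E_u\Xi(u)\le C\eta|V|/\Theta$.

Let $\varepsilon_i$ be independent signs, and let $\ell(z)=\min\{|z|,1\}$. The contraction principle, the bound $c\ge1/\Theta$, and Jensen's inequality with $\mathbb E|u_i|=\frac12$ give
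$$\frac1{|V|}\,\mathbb E_\varepsilon\sup_{z\in\mathcal Z}\sum_{i\in V}\varepsilon_i\,\ell(z(x_i))\le\frac{2\Theta}{|V|}\,\mathbb E_u\Xi(u)\le C\eta .$$
The left side is always at most $1$, so the exceptional event adds only $o(1)$ to its mean.

**Step 3: from $V$ to the sphere.** Symmetrization, conditionally on $\mathcal F$, shows that
$$\sup_{z\in\mathcal Z}\Big[\frac1{\nu(G)}\int_G\ell(z)\,d\nu-\frac1{|V|}\sum_{i\in V}\ell(z(x_i))\Big]$$
has mean at most $C\eta+o(1)$ on our event. This supremum lies in $[-1,1]$. If $f\in\mathcal I_n$, then $|z(x_i)|=w|u_i|\le\eta$ on $V$. Adding the contributions of $G^c$ and the discarded events, we obtain
$$\mathbb E\sup_{f\in\mathcal I_n}\int\ell(f-f^*-\tilde g)\,d\nu\le C\eta+o(1).$$

Finally, apply Lemma C.1 to the whole sample. By the choice of $\delta$, its local prediction at a fresh point $x$ equals $\tilde g(x)$ except with probability $\eta$. So $\mathbb E\int\ell(\tilde g-\hat g)\,d\nu\le\eta+2\epsilon$. Since $\ell$ is subadditive and $\eta$ was arbitrary, the theorem follows. ∎
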